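# Mean-Field Analysis of Two-Layer Neural Networks below Quadratic Regularization: Global Optimality without an Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time noisy gradient descent on infinitely wide two-layer networks with both layers trained, a ReLU-type activation, and the regularizer $\beta|\theta|^p$. Zhang, Huang and Yu proved linear convergence for $p\ge3$ and asked how much growth is necessary. We show that the critical exponent is $2$, and we describe the dynamics below it.

For $1\le p<2$ the objective has no minimizer, and the Gibbs measures used in existing analyses cannot be normalized. Nevertheless, for every fixed regularization strength and noise level, the network reaches the minimum of the *unregularized* training loss at a polynomial rate. The law of the neurons converges to a prior that does not depend on the data, while a vanishing fraction of neurons escapes to infinity and carries the whole predictor.

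If the direction of the residual converges, every limiting predictor has the smallest possible variation norm $V_*$. For symmetric tasks such as parities we verify this condition and find the exact rate. On logarithmic time average, the optimality gap is $2V_*/(p(2-p)t)$, whatever the regularization strength and the noise level.

## 1 Introduction

In the mean-field regime, noisy gradient descent on a two-layer network is the Wasserstein gradient flow of a convex objective made of a loss, a regularizer and an entropy (Mei et al., 2018; Hu et al., 2021). Its convergence theory is a theory of relaxation to equilibrium. The objective has a unique minimizer, and a logarithmic Sobolev inequality (LSI) drives the flow towards it. The minimizer has a bias, which is removed by sending the regularization and the noise to zero.

When both layers are trained, the output of a neuron is unbounded in its parameters, so this picture requires a regularizer that confines the neurons. This paper determines how fast the regularizer must grow and what training does when it grows more slowly.

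### 1.1 Related Works

**Convergence of Mean-Field Langevin Dynamics.** Chizat (2022) and Nitanda et al. (2022) obtained linear rates from a uniform LSI, which they verified for bounded neurons. Zhang, Huang and Yu (2022) treated networks with both layers trained and regularizers of at least cubic growth. They asked whether $p\ge 3$ is necessary for $r(\theta)=\beta|\theta|^p$. Wang et al. (2024) showed that the LSI can fail for weakly regularized homogeneous models. Wang and Chizat (2026) and An and Wang (2026) give local rates under weaker inequalities, near an equilibrium that is assumed to exist.

**Homogeneous Networks.** Chizat and Bach (2018) used the exponential growth of well-aligned neurons to exclude suboptimal limits. Wei et al. (2019) turned this mechanism into a polynomial bound for a flow with weight decay and resampling of neurons. We use the same mechanism, but without weight decay we lack the second-moment bound on which their estimate rests. Chizat and Bach (2020) identified the variation norm as the implicit bias of noiseless, unregularized classification. They assumed that the normalized residual and the normalized parameter distribution both converge.

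**Coarsening.** Convergence to an equilibrium while mass escapes to infinity is classical for the Becker–Döring equations (Ball et al., 1986). The norms of our large neurons follow the characteristics of the model of Carr and Penrose (1998), whose diffusive version was studied by Conlon et al. (2016). Our use of time averages, and our lower bound through the length of the trajectory, are in the spirit of Kohn and Otto (2002). Baglioni et al. (2026) study a condensation of hidden units in Bayesian networks at equilibrium.

These results leave the following question open:

> *What does noisy gradient descent converge to, and how fast, when the regularizer is too weak to create an equilibrium?*

### 1.2 Contribution

- **The critical exponent is 2.** Convergence is linear for every $p>2$ (Proposition 1). It is never linear for $1\le p<2$ (Theorem 1).
- **Global optimality without an equilibrium.** For $1\le p<2$, which includes the group lasso, the flow minimizes the unregularized loss at a polynomial rate, without annealing (Theorem 1). The main new step uses the neurons of bounded size to control the time variation of the residual by the dissipation alone.
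- **The limit network and the exact rate.** If the residual converges in direction, the flow selects networks of minimal variation norm, and the gap is at most $t^{-1+o(1)}$ (Theorem 2). For symmetric data we verify the condition and obtain the exact constant (Theorem 3).

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $\langle\theta\rangle=(1+|\theta|^2)^{1/2}$, and $z_+=\max(z,0)$. Relative entropy is $\mathrm{KL}$ and the quadratic Wasserstein distance is $W_2$. For $p<2$ we put $q=2-p$ and $k=2/q$. Constants $C,c>0$ may depend on the data, loss, activation, $p,\beta,\lambda$ and the initial law, but not on time.

## 2 Problem Setup

Let $(x_i,y_i)_{i\le n}$ be a training set with $x_i\in\mathbb R^d$. A neuron is $\theta=(u,w)\in\mathbb R^{d+1}$. A law $\rho$ on neurons defines the network
$$f(x,\rho)=\int u\,\sigma(w\cdot x)\,d\rho .$$
Put $\Phi(\theta)=(u\sigma(w\cdot x_i))_{i\le n}$, $f(\rho)=\int\Phi\,d\rho$ and $L(v)=\frac1n\sum_i\phi(v_i,y_i)$. For fixed $\beta,\lambda>0$ and $p\ge1$, the objective is
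$$Q(\rho)=L(f(\rho))+\int r\,d\rho+\lambda\int\rho\log\rho,\qquad r(\theta)=\beta|\theta|^p .$$
Let $\pi\propto e^{-r/\lambda}$ be the *prior*. Since $\Phi$ is odd in $u$, we have $f(\pi)=0$. Up to an additive constant, $Q$ equals
$$G(\rho)=L(f(\rho))+\lambda\,\mathrm{KL}(\rho\|\pi).$$

### 2.1 The Gradient Flow and Its Dissipation

For $a\in\mathbb R^n$ let $g_a=a\cdot\Phi$. Noisy gradient descent is
$$d\theta_t=(\nabla g_{a_t}-\nabla r)(\theta_t)\,dt+\sqrt{2\lambda}\,dB_t,\qquad a_t=-\nabla L(f(\rho_t)),\quad \rho_t=\mathrm{Law}(\theta_t).\tag{2.1}$$
We call $a_t$ the *residual*. We write $G(t)=G(\rho_t)$, and $\mathcal L_t=\lambda\Delta+(\nabla g_{a_t}-\nabla r)\cdot\nabla$ for the generator.

**Lemma 1** (Proved in Appendix A). *Under the assumptions below, (2.1) has a unique solution with locally bounded residual. It solves $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$ with $v_t=\nabla g_{a_t}-\nabla r-\lambda\nabla\log\rho_t$. Moreover $G$ is locally absolutely continuous, and*
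$$-G'(t)=I_t:=\int|v_t|^2d\rho_t .$$

### 2.2 Assumptions

**Assumption 1.** The loss $L$ is convex, has a Lipschitz gradient and attains its minimum, normalized to $\min L=0$. The zero network is not optimal: $L(0)>0$.

**Assumption 2.** The activation is Lipschitz and $C^1$ outside a finite set, and $|\sigma(z)-z_+|+|z\sigma'(z)-z_+|$ is bounded.

**Assumption 3.** The inputs are nonzero and pairwise non-parallel. The initial law has finite entropy, and $\int e^{c|\theta|^2}d\rho_0<\infty$ for some $c>0$.

These cover the square, Huber and squared hinge losses, and the ReLU, softplus, GELU and SiLU activations. Distinct inputs with a bias coordinate are always non-parallel. Softplus with the Huber loss also belongs to the class of Zhang, Huang and Yu.

The functions $w\mapsto(w\cdot x_i)_+$ have kinks on different hyperplanes, so they are linearly independent. Hence
$$\|a\|_*=\max_{|w|=1}\Big|\sum_ia_i(w\cdot x_i)_+\Big|$$
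is a norm. Its dual is the *variation norm* $\|v\|$. This is the least $\sum_j|c_j|$ over ReLU networks $\sum_jc_j(\hat w_j\cdot x)_+$ with $|\hat w_j|=1$ that take the values $v_i$ at the inputs. We set
$$V_*=\min\{\|v\|:L(v)=0\}>0,\qquad \alpha_t=\|a_t\|_*,\qquad\Lambda(t)=\int_0^t\alpha_s\,ds .$$

## 3 Global Optimality with Polynomial Convergence Rates

### 3.1 Above the Critical Exponent

The usual LSI argument extends to every superquadratic power.

**Proposition 1** (Proved in Appendix A). *If $p>2$, then $Q(\rho_t)-\inf Q\le e^{-ct}\,(Q(\rho_0)-\inf Q)$.*

### 3.2 Below the Critical Exponent

For $p<2$, the function $e^{(g_{a_t}-r)/\lambda}$ is not integrable whenever $a_t\neq0$. There is then no Gibbs measure to which that argument could apply.

**Theorem 1** (Proved in Appendix B). *Let $1\le p<2$, and let $\beta,\lambda>0$ be arbitrary. Then $\inf G=0$ and the infimum is not attained, so $G(t)=Q(\rho_t)-\inf Q$. Moreover:*

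1. *For every $\kappa<\frac{2-p}{6-p}$ and all $t\ge1$,*
$$L(f(\rho_t))+\lambda\,\mathrm{KL}(\rho_t\|\pi)\le C_\kappa\,t^{-\kappa}.$$
2. *For every $\varepsilon>0$, $\ \limsup_{t\to\infty}t(\log t)^{2+\varepsilon}G(t)=\infty$.*
3. *With $R_t=\log^2t$, we have $\rho_t(|\theta|>R_t)=O(t^{-\kappa})$ and $\int_{|\theta|\le R_t}\Phi\,d\rho_t\to0$.*

**Remark 1.** The two terms of the objective reach their minima simultaneously. The network fits the data exactly, although its neurons converge in relative entropy to a law that represents the zero function. By part 3, deleting a vanishing fraction of the neurons erases everything that was learned.

## 4 Estimation of the Exact Convergence Rate

### 4.1 The Limit Network

For a balanced ReLU neuron with coefficient $c_j$, the penalty $|\theta|^p$ is proportional to $|c_j|^{p/2}$. One might therefore expect a bias towards a nonconvex sparsity measure. The next theorem shows that the flow selects the convex norm $\sum_j|c_j|$.

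**Theorem 2** (Proved in Appendix C). *Let $1\le p<2$. Suppose that $a_t/\|a_t\|_*$ converges as $t\to\infty$ along the times where $a_t\ne0$. Then:*

1. *$W_2^2(\rho_t,\pi)\to2V_*$.*
2. *Every sequence of times tending to infinity has a subsequence along which $f(\cdot,\rho_t)$ converges locally uniformly. The limit is a finite ReLU network $\sum_jc_j(\hat w_j\cdot x)_+$, with $|\hat w_j|=1$, zero loss and $\sum_j|c_j|=V_*$.*
3. *$G(t)\le t^{-1+o(1)}$, and*
$$\liminf_{T\to\infty}\frac{\Lambda(T)}{\log T}=\frac1{2-p},\qquad\liminf_{T\to\infty}\frac1{\log T}\int_0^TG(t)\,dt=\frac{2V_*}{p(2-p)} .$$

The hypothesis concerns only a direction in $\mathbb R^n$. Nothing is assumed about the size of the residual, or about convergence or boundedness of the parameters.

### 4.2 Symmetric Data

Call a data set with labels $y(x_i)=\pm1$ *symmetric* if a group of orthogonal maps $O$ permutes the inputs transitively and $y(Ox_i)=\chi(O)y(x_i)$ for signs $\chi(O)$. Every parity on the full hypercube, with a bias coordinate, is symmetric under sign changes of the coordinates.

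**Theorem 3** (Proved in Appendix D). *Let $1\le p<2$, let the data be symmetric, and let $\rho_0=\mathcal N(0,\sigma_0^2\mathrm{Id})$. Let $\phi(v,y)=\phi_0(yv)$ with $\phi_0$ nonincreasing, for example the squared hinge. Then all conclusions of Theorem 2 hold. In addition, $G(t)=t^{-1+o(1)}$ and*
$$\lim_{T\to\infty}\frac{\Lambda(T)}{\log T}=\frac1{2-p},\qquad\lim_{T\to\infty}\frac1{\log T}\int_0^T\big(Q(\rho_t)-\inf Q\big)\,dt=\frac{2V_*}{p(2-p)} .$$

**Remark 2.** A nonzero noiseless ReLU network that is optimal for the weight decay $\beta'|\theta|^2$ has $\|a\|_*=2\beta'$. On logarithmic average, the subquadratic regularizer therefore acts like a weight decay of strength $1/(2(2-p)t)$. Neither $\beta$ nor $\lambda$ appears.

## 5 Conclusion

Above the exponent $2$, training relaxes linearly to a biased equilibrium. Below it there is no equilibrium, the bias disappears, and convergence is polynomial. The results have the following limits.

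- For general data there is a gap between the exponents $\frac{2-p}{6-p}$ and $1$. We do not know whether the residual always converges in direction.
- We treat finite samples, and we do not track how the constants depend on $n$ and $d$. The cases $p=2$ and $p<1$ are not covered.
- The width is infinite. At finite width a Gibbs equilibrium exists, so the regime described here can only be transient. Its duration is open.

## References

- Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.
- An, J. and Wang, L. (2026). Local algebraic stability of Wasserstein gradient descent-ascent and mean field Langevin dynamics without spectral gap. arXiv:2610.35528.
- Baglioni, P., Corti, A., et al. (2026). Two-fluid kernel renormalization: condensation of hidden units in Bayesian neural networks. arXiv:2612.35680.
- Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
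- Ball, J. M., Carr, J., and Penrose, O. (1986). The Becker–Döring cluster equations: basic properties and asymptotic behaviour of solutions. *Comm. Math. Phys.* 104.
- Bogachev, V., Krylov, N., Röckner, M., and Shaposhnikov, S. (2015). *Fokker–Planck–Kolmogorov Equations*. AMS.
- Carr, J. and Penrose, O. (1998). Asymptotic behaviour of solutions to a simplified Lifshitz–Slyozov equation. *Physica D* 124.
- Chizat, L. (2022). Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009.
- Chizat, L. and Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.
- Chizat, L. and Bach, F. (2020). Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*.
- Conlon, J., Dabkowski, M., and Wu, J. (2016). On large time behavior and selection principle for a diffusive Carr–Penrose model. *J. Nonlinear Sci.* 26.
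- Hu, K., Ren, Z., Šiška, D., and Szpruch, Ł. (2021). Mean-field Langevin dynamics and energy landscape of neural networks. *Ann. Inst. H. Poincaré Probab. Statist.* 57.
- Kohn, R. V. and Otto, F. (2002). Upper bounds on coarsening rates. *Comm. Math. Phys.* 229.
- Mei, S., Montanari, A., and Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. *PNAS* 115.
- Nitanda, A., Wu, D., and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. arXiv:2201.10469.
- Veretennikov, A. (1981). On strong solutions and explicit formulas for solutions of stochastic integral equations. *Math. USSR Sbornik* 39.
- Wang, G. and Chizat, L. (2026). Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999.
- Wang, G., Mousavi-Hosseini, A., and Chizat, L. (2024). Mean-field Langevin dynamics for signed measures via a bilevel approach. arXiv:2406.17054.
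- Wei, C., Lee, J. D., Liu, Q., and Ma, T. (2019). Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. arXiv:1810.05369.
- Zhang, J., Huang, X., and Yu, J. (2022). Mean-field analysis of two-layer neural networks: global optimality with linear convergence rates. arXiv:2205.09860.

## A Proofs of Lemma 1 and Proposition 1

Let $\Phi^0$ denote $\Phi$ with $\sigma$ replaced by the ReLU. Assumption 2 gives
$$|\nabla\Phi|\le C\langle\theta\rangle,\qquad|\Phi-\Phi^0|+|\theta\cdot\nabla\Phi-2\Phi^0|\le C|\theta|,\qquad\|\Phi^0(\theta)\|\le\tfrac12|\theta|^2.\tag{A.1}$$

**Proof of Lemma 1.** For a prescribed bounded path $a$, the drift $b$ is locally bounded and satisfies $\theta\cdot b\le C\langle\theta\rangle^2$. The equation therefore has a unique strong solution (Veretennikov, 1981, with localization). Its law $\rho^a_t$ has all moments bounded on bounded time intervals. By Cauchy–Schwarz and Girsanov's theorem, for $t\le T$,
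$$|f(\rho^a_t)-f(\rho^{a'}_t)|^2\le C_T\,\mathrm{KL}(\rho_t^a\|\rho_t^{a'})\le C_T\int_0^t|a_s-a'_s|^2ds .$$
Picard iteration now gives a unique solution of (2.1) when $-\nabla L$ is projected onto a large ball.

A square-integrable drift and finite initial entropy imply $\int_0^T\!\int|\nabla\log\rho_t|^2d\rho_t\,dt<\infty$ (Bogachev et al., 2015, §7.4). So $\rho_t$ is absolutely continuous in $W_2$, with speed at most $\sqrt{I_t}$. By mollification,
$$\frac d{dt}\int\psi\,d\rho_t=\int\nabla\psi\cdot v_t\,d\rho_t\tag{A.2}$$
for locally Lipschitz $\psi$ with polynomially bounded gradient. Together with the chain rule for the entropy (Ambrosio et al., 2008, §10.1.2), this gives $G'=-I$ while the projection is inactive. Since $|\nabla L|^2\le CL\le CG(0)$, it never becomes active if the ball is large. ∎

We will use the consequences
$$|a_t|^2\le CG(t),\qquad M_t:=\int|\theta|^2d\rho_t\le C(1+t).\tag{A.3}$$
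The second follows from $W_2(\rho_t,\rho_0)\le\sqrt{tG(0)}$. The variational formula for entropy also gives, for $R\ge0$ and $0<\varepsilon<1$,
$$(1-\varepsilon)\int_{|\theta|>R}r\,d\rho_t\le G(t)+C_\varepsilon e^{-c_\varepsilon R}.\tag{A.4}$$
In particular $\int|\theta|^pd\rho_t\le C$.

**Proof of Proposition 1.** Put $U=r-g_{a_t}$ and $\mu\propto e^{-U/\lambda}$. All constants are uniform in $t$, by (A.3). For smooth $\varphi$ that is bounded with bounded gradient, integration by parts gives
$$\int(\nabla r\cdot\nabla U-\lambda\Delta r)\varphi^2d\mu=2\lambda\int\varphi\,\nabla r\cdot\nabla\varphi\,d\mu .$$
Since $|\nabla g_{a_t}|=o(|\nabla r|)$ at infinity, there is a fixed ball $B$ such that
$$\int\langle\theta\rangle^{2p-2}\varphi^2d\mu\le C\int|\nabla\varphi|^2d\mu+C\int_B\varphi^2d\mu.\tag{A.5}$$
On $B$ the density of $\mu$ is bounded above and below. Subtracting from $\varphi$ its mean on $B$ therefore yields a Poincaré inequality for $\mu$.

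Next let $\int\varphi^2d\mu=1$, and apply the Euclidean LSI $\int\psi^2\log\psi^2\le\int|\nabla\psi|^2+C$ to $\psi=\varphi\sqrt\mu$. Since $|\log\mu|+|\nabla U|^2\le C\langle\theta\rangle^{2p-2}$, (A.5) gives $\mathrm{Ent}_\mu(\varphi^2)\le C\int|\nabla\varphi|^2d\mu+C$. A defective LSI and a Poincaré inequality imply an LSI (Bakry et al., 2014, Proposition 5.1.3).

Finally, convexity of $L$ gives $Q(\rho_t)-\inf Q\le\lambda\,\mathrm{KL}(\rho_t\|\mu)$, and the LSI bounds this by $CI_t$. ∎

## B Proofs of Theorem 1

From now on $1\le p<2$, so $0<q\le1$ and $k\ge2$. We use the standard change-of-measure bound
$$P(A)\ge\exp\Big(-\frac{\mathrm{KL}(P'\|P)+\log2}{P'(A)}\Big).\tag{B.1}$$

### B.1 The Noise Places Neurons Everywhere

**Lemma 2.** *For $s\ge0$, $\tau\ge1$ and $R=|\vartheta|\ge\sqrt\tau$,*
$$\rho_{s+\tau}\big(B(\vartheta,\sqrt\tau)\big)\ge\exp\Big(-C\Big[\frac{R^2}\tau+\tau R^{2p-2}+R^2\int_s^{s+\tau}|a_t|^2dt\Big]\Big).$$
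*In particular, $\rho_t(B(\vartheta,1))\ge e^{-C|\vartheta|^2}$ for $t\ge1$ and $|\vartheta|\ge1$.*

*Proof.* By (A.4), $\theta_s$ lies in a fixed ball with probability at least $1/2$. Condition on such a value, and let $P'$ be the law of
$$\theta_s+\frac{t-s}\tau(\vartheta-\theta_s)+\sqrt{2\lambda}\,B_{t-s}.$$
This process has second moment at most $CR^2$, and it ends in $B(\vartheta,\sqrt\tau)$ with a fixed positive probability. By Girsanov's theorem, its relative entropy with respect to the conditional law of (2.1) is at most $C$ times the bracket. Apply (B.1). ∎

### B.2 The Residual Varies Slowly

Direct differentiation gives only $|\dot a_t|\le C\sqrt{(1+M_t)I_t}$, and we have no uniform bound on $M_t$. We avoid this by reading the residual off the neurons of bounded size.

**Lemma 3.** *For $t\ge1$ we can write $a_t=\tilde a_t+\check a_t$, where $\tilde a$ is bounded and locally absolutely continuous, and almost everywhere*
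$$\Big|\frac d{dt}\tilde a_t\Big|+|\check a_t|\le C\sqrt{I_t}.$$

*Proof.* Let $\mathbf s(w)=(\sigma(w\cdot x_i))_i$. Since $\|\cdot\|_*$ is a norm and $\sigma-(\cdot)_+$ is bounded, there is $R_1\ge3$ with the following property. For every unit vector $b\in\mathbb R^n$, we have $|b\cdot\mathbf s|\ge1$ on some unit ball of $\mathbb R^{d+1}$ centered on the sphere $|\theta|=R_1$.

Choose a smooth compactly supported $\varphi\ge0$ that vanishes near $0$ and equals $1$ where $\big||\theta|-R_1\big|\le1$. Define
$$K_t=\int\varphi\,\mathbf s\mathbf s^\top d\rho_t,\qquad m_t=\int(\varphi\,\partial_ur-\lambda\,\partial_u\varphi)\,\mathbf s\,d\rho_t .$$
Lemma 2 gives $K_t\succeq c\,\mathrm{Id}$. Both integrands are bounded and Lipschitz, so (A.2) gives $|\dot K_t|+|\dot m_t|\le C\sqrt{I_t}$.

The $u$-component of $v_t$ is $a_t\cdot\mathbf s-\partial_ur-\lambda\partial_u\log\rho_t$. Multiply it by $\varphi\,\mathbf s$, integrate against $\rho_t$, and integrate by parts in $u$. This gives $|K_ta_t-m_t|\le C\sqrt{I_t}$. Take $\tilde a_t=K_t^{-1}m_t$. ∎

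### B.3 A Steady Residual Amplifies Rare Neurons

Fix $\bar a$ with $\|\bar a\|_*=1$. Let $\Omega$ be the set of unit vectors $\omega$ at which $2\bar a\cdot\Phi^0$ attains its maximum, which is $1$. For $\omega\in\Omega$ write
$$\xi=\omega\cdot\theta,\qquad\theta^\perp=\theta-\xi\omega,\qquad\zeta=|\theta^\perp|^2/\xi^2 .$$

**Lemma 4.** *The set $\Omega$ is finite. For some $\delta_0>0$, almost everywhere on the cone $\mathcal C_\omega=\{\xi\ge1,\ \zeta\le\delta_0^2\}$,*
$$|\omega\cdot\nabla g_{\bar a}-\xi|\le C(1+|\theta^\perp|),\qquad\theta^\perp\cdot\nabla g_{\bar a}\le C\xi.\tag{B.2}$$

*Proof.* Let $h(w)=\sum_i\bar a_i(w\cdot x_i)_+$. After changing the signs of $u$ and $\bar a$ if needed, $\omega=(1,\hat w)/\sqrt2$ with $|\hat w|=1$ and $h(\hat w)=1$.

Write $w=w_1\hat w+w'$ with $w'\perp\hat w$. In a narrow cone around $\hat w$ we have $h(w)=w_1+h_1(w')$, where
$$h_1(w')=\sum_{\hat w\cdot x_i>0}\bar a_i\,w'\cdot x_i+\sum_{\hat w\cdot x_i=0}\bar a_i(w'\cdot x_i)_+ .$$
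Since $h(w)\le|w|$ and $h_1$ is positively homogeneous, $h_1\le0$. Thus $g^0=uh(w)$ satisfies $2g^0\le2uw_1\le|\theta|^2$ near $\omega$, with equality only on the ray through $\omega$. So $\omega$ is isolated, and the compact set $\Omega$ is finite.

Using $\xi=(u+w_1)/\sqrt2$ and $\theta\cdot\nabla g^0=2g^0$, we find in the narrow cone
$$\omega\cdot\nabla g^0=\xi+\frac{h_1(w')}{\sqrt2},\qquad\theta^\perp\cdot\nabla g^0=-\frac{(u-w_1)^2}2+\frac{3u-w_1}2\,h_1(w')\le0 .$$

Now replace the ReLU by $\sigma$. The derivative $\sigma'(w\cdot x_i)$ enters $\omega\cdot\nabla g_{\bar a}$ only when $\hat w\cdot x_i\ne0$. For those $i$ we have $|w\cdot x_i|\ge c\xi$, so $\sigma'$ differs from the ReLU derivative by $O(1/\xi)$. Hence $\omega\cdot\nabla g^0$ changes by $O(1)$. By (A.1), $\theta\cdot\nabla g^0$ changes by $O(\xi)$. This proves (B.2). ∎

Suppose that
$$a_t=\gamma_t(\bar a+b_t)+\check a_t,\qquad\gamma_t\ge0,\quad|b_t|\le\eta.\tag{B.3}$$
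The radial force $\nabla r$ does not act on $\zeta$, so
$$\mathcal L_t\log\xi=\frac{\omega\cdot\nabla g_{a_t}}\xi-p\beta|\theta|^{-q}-\frac\lambda{\xi^2},\qquad\mathcal L_t\zeta=\frac{2\theta^\perp\cdot\nabla g_{a_t}}{\xi^2}-2\zeta\,\frac{\omega\cdot\nabla g_{a_t}}\xi+\frac{\lambda(2d+6\zeta)}{\xi^2}.$$
Given $\varepsilon\in(0,\frac12]$, choose first $\delta$ and then $\eta$ sufficiently small. By (B.2), on $\{\xi\ge1/\eta,\ \zeta\le\delta^2\}$,
$$\mathcal L_t\log\xi\ge(1-\varepsilon)\gamma_t-C|\check a_t|-C\xi^{-q},\qquad\mathcal L_t\zeta\le\gamma_t\Big(\frac{\delta^2}4-\zeta\Big)+C|\check a_t|+C\xi^{-2}.\tag{B.4}$$
Here $C$ does not depend on $\delta$ or $\eta$.

**Lemma 5.** *Given $\bar a$, $\omega\in\Omega$ and $\varepsilon\in(0,\frac12]$, there are $\delta,\eta,C_1>0$ with the following property. Suppose (B.3) holds on $[s,T]$ and $\int_s^T|\check a_t|\,dt\le\eta$. Put $A_t=\exp\big((1-\varepsilon)\int_s^t\gamma\big)$. If $R^q\ge C_1\big(1+\int_s^TA_t^{-q}dt\big)$, then*
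$$\rho_s\big(B(R\omega,\delta R/4)\big)\,A_T^p\le C_1 .$$

*Proof.* Start a neuron in this ball, where $\xi\ge R/2$ and $\zeta<\delta^2/4$. Stop it when $\zeta=\delta^2$ or $\xi=RA_t/10$. For large $C_1$, the bounds (B.4) apply until then, and
$$\int\xi^{-2}dt\le\int\xi^{-q}dt\le C/C_1 .$$
The martingale parts of $\log\xi$ and $\zeta$ therefore have quadratic variation at most $C/C_1$. With probability at least $1/2$, both stay below $\delta^2/8$ in absolute value.

On this event, $\zeta$ gains at most $C\eta+C/C_1+\delta^2/4<3\delta^2/4$ during any excursion above $\delta^2/4$. Also $\log\xi\ge\log(RA_t/2)-1$. So the neuron is never stopped, and $|\theta_T|\ge RA_T/10$. The claim follows from $\int|\theta|^pd\rho_T\le C$. ∎

**Lemma 6.** *For $s\ge1$,* $\ \int_s^{2s}|a_t|\,dt\le Cs\,(G(s)/s)^{1/(2+2k)}$.

*Proof.* We first find $C_2,c_2>0$ such that, whenever $t\ge1$ and $\gamma=\|\tilde a_t\|_*>0$,
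$$\int_t^{t+D}I\ \ge\ c_2\gamma^2/D,\qquad D=C_2\gamma^{-k}.\tag{B.5}$$
Take $\varepsilon=1/2$ in Lemma 5. Cover the unit sphere of $\|\cdot\|_*$ by finitely many balls $B(\bar a,\eta(\bar a)/2)$.

If (B.5) fails, then $\int_t^{t+D}\sqrt I\le\sqrt{c_2}\,\gamma$. Recall that $\gamma$ is bounded. For small $c_2$, Lemma 3 then gives (B.3) on $[t,t+D]$ for one of these finitely many $\bar a$, with $\gamma_\cdot\equiv\gamma$ and $\int|\check a|\le\eta$.

Set $\tau=R^q=C_3/\gamma$. Choose $C_3$ so large that $\tau\ge 1$, $\tau\ge C_1(1+k/\gamma)$ and $\sqrt\tau\le\delta R/4$. For large $C_2$ we have $D\ge\tau$. On $[t,t+\tau]$, each term of the bracket in Lemma 2 is $O(R^p)=O(\gamma^{1-k})$. Applying Lemma 5 on $[t+\tau,t+D]$ gives
$$\exp(-C\gamma^{1-k})\,\exp\big(p\gamma(D-\tau)/2\big)\le C_1,$$
with $C$ independent of $C_2$. Since $\gamma D=C_2\gamma^{1-k}$, this is false for large $C_2$. So (B.5) holds.

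Cover $\{t\ge s:\|\tilde a_t\|_*\ge\varepsilon\}$ from left to right by disjoint intervals $[t,t+D)$ of this kind. Each dissipates at least $c\,\varepsilon^{2+2k}D$. The set therefore has measure at most $CG(s)\varepsilon^{-2-2k}$. Integrating the minimum of this bound and $s$ over $\varepsilon>0$ proves the lemma for $\tilde a$. The remainder satisfies $\int_s^{2s}|\check a|\le C\sqrt{sG(s)}$, which is smaller up to a constant. ∎

### B.4 From the Residual to the Objective

Let $\Gamma_t(d\theta,d\theta')$ be the optimal coupling of $\rho_t$ and $\pi$. For almost every $t$ (Ambrosio et al., 2008, §8.4 and §10.4),
$$\frac12\frac d{dt}W_2^2(\rho_t,\pi)=\int v_t(\theta)\cdot(\theta-\theta')\,d\Gamma_t,$$
$$\int\rho_t\log\rho_t-\int\pi\log\pi\le\int\nabla\log\rho_t(\theta)\cdot(\theta-\theta')\,d\Gamma_t .$$
Convexity of $L$, applied to a minimizer of norm $V_*$, gives
$$a_t\cdot f(\rho_t)\le V_*\alpha_t-L(f(\rho_t)).\tag{B.6}$$
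Combining these three relations,
$$\frac12\frac d{dt}W_2^2(\rho_t,\pi)+G(t)+\mathcal B_t\le2V_*\alpha_t+a_t\cdot J_t,\tag{B.7}$$
where
$$\mathcal B_t=\int\big[r(\theta')-r(\theta)-\nabla r(\theta)\cdot(\theta'-\theta)\big]d\Gamma_t\ge0,\qquad J_t=\int\big[(\theta-\theta')\cdot\nabla\Phi(\theta)-2\Phi(\theta)\big]d\Gamma_t .$$

By (A.1), the integrand of $J_t$ is bounded by $C\langle\theta\rangle\langle\theta'\rangle$. Let $m=2+\log(1+t)$, with conjugate exponent $m'$. Then $\|\langle\theta'\rangle\|_{L^m(\pi)}\le Cm$. Interpolating between (A.4) and (A.3) gives $\|\langle\theta\rangle\|_{L^{m'}(\rho_t)}\le C(1+t)^{1/m}\le C$. Hence $|J_t|\le C\log(2+t)$, and
$$TG(T)\le\int_0^TG\le C+C\Lambda(T)\log(2+T).\tag{B.8}$$

**Proof of Theorem 1.** Suppose $G(t)=O(t^{-\kappa})$ for some $\kappa\in[0,1)$. Lemma 6 and (B.8) improve this to
$$G(t)=O\big(t^{-(1+\kappa)/(2+2k)}\log t\big).$$
Iterating from $\kappa=0$ reaches every exponent below $\frac1{1+2k}=\frac{2-p}{6-p}$. This proves part 1 and shows $\inf G=0$. A minimizer would have to equal $\pi$, but $G(\pi)=L(0)>0$.

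If $\int_0^\infty\sqrt I<\infty$, then $\rho_t$ converges in $W_2$, necessarily to $\pi$. Since $\Phi$ has quadratic growth, this forces $L(f(\rho_t))\to L(0)>0$, contradicting part 1. As $\int_s^{2s}\sqrt I\le\sqrt{sG(s)}$, we conclude that $\sum_j\sqrt{2^jG(2^j)}=\infty$. This implies part 2.

Part 3 follows from (A.4), Pinsker's inequality, and the fact that $\Phi$ has zero $\pi$-integral on every centered ball. ∎

## C Proofs of Theorem 2

Fix an exponent $\kappa>0$ allowed by Theorem 1, and let $R_t=\log^2t$. By Pinsker's inequality and (A.4), for large $t$,
$$\int\langle\theta\rangle\,d|\rho_t-\pi|\le CR_t\,t^{-\kappa/2},\qquad\int_{|\theta|\le R_t}|\theta|^2d\rho_t\le C,\qquad\int_{|\theta|>R_t}|\theta|\,d\rho_t\le Ct^{-\kappa}.\tag{C.1}$$
Interpolating the last bound with $M_t\le Ct$ shows that $\rho_t$ has a bounded moment of some order greater than $1$. So $\langle\theta\rangle\langle\theta'\rangle$ is uniformly integrable under $\Gamma_t$.

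Every weak limit of $\Gamma_t$ is a cyclically monotone coupling of $\pi$ with itself, hence the identity coupling. The integrand of $J_t$ is continuous almost everywhere for this limit. With $M_\pi=\int|\theta|^2d\pi$, we obtain
$$J_t\to0,\qquad W_2^2(\rho_t,\pi)=M_t-M_\pi+o(1).\tag{C.2}$$

### C.1 The History of a Large Neuron

This subsection does not use the hypothesis on the residual. Let $T\to\infty$ along any sequence with $\Lambda(T)\le T^{o(1)}$. For a large fixed $K$, put
$$\ell=K(\Lambda(T)+\log T),\qquad H=\ell^4,\qquad t_0=H^{4/\kappa}.$$
All three are $T^{o(1)}$. Along a trajectory define
$$z_t=\langle\theta_t\rangle^q,\qquad\mu_t=\big(2a_t\cdot\Phi^0(\theta_t/|\theta_t|)\big)_+\le\alpha_t .$$

For a real Brownian motion,
$$P\Big(\sup_{s\le t\le S}\big[B_t-B_s-(t-s)\big]\ge\ell\Big)\le C(1+S)e^{-\ell}.$$
This follows from a union bound over the integer part of $s$ and the exponential martingale inequality.

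Let $\psi$ be smooth with $|\nabla\psi|\le C\ell^2$. By Itô's formula and a time change, outside an event of probability $CT^2e^{-\ell}$,
$$\psi(\theta_t)-\psi(\theta_s)\le\ell+\int_s^t\big(\mathcal L_{t'}\psi+2\lambda|\nabla\psi|^2\big)(\theta_{t'})\,dt'\quad\text{for all }0\le s\le t\le T.\tag{C.3}$$
Let $\mathcal G_T$ be the event that $z_0\le H$ and that (C.3) holds for $\psi=z/\ell$, for $\psi=\log z$, and for finitely many further functions chosen in §C.3.

From $\mathcal L_t\langle\theta\rangle^4\le C\alpha_t\langle\theta\rangle^4+C\langle\theta\rangle^2$ we get $E\langle\theta_T\rangle^4\le CT^2e^{C\Lambda(T)}$. For large $K$, Cauchy–Schwarz and Pinsker's inequality therefore give
$$E\big[\langle\theta_T\rangle^2;\mathcal G_T^c\big]\to0,\qquad\int_{z\le2H}\langle\theta\rangle^2d|\rho_T-\pi|\to0.\tag{C.4}$$

Call a trajectory a *survivor* if it lies in $\mathcal G_T$ and $z_T>2H$. Since $f(\rho_T)$ stays away from zero, (C.4) implies
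$$E\big[\langle\theta_T\rangle^2;\text{survivor}\big]\ge c.\tag{C.5}$$

**Lemma 7.** *For a survivor, let $\tau$ be the last time before $T$ at which $z=H$. Then $\tau<t_0$. For $\tau\le s\le t\le T$,*
$$z_t\le2(z_s+\ell^2)\,e^{q\int_s^t\mu},\qquad(qp\beta-o(1))\int_s^te^{-q\int_s^{t'}\mu}\,dt'\le z_s+\ell^2.\tag{C.6}$$
*Moreover $\int_\tau^Tdt/z_t\le C\ell$.*

*Proof.* We have $\nabla z=q\langle\theta\rangle^{-p}\theta$, which is bounded. By (A.1), on $\{z\ge H\}$,
$$\mathcal L_tz+2\lambda|\nabla z|^2/\ell\le m_tz-b,\qquad m_t=q\mu_t+C\alpha_t/H,\quad b=qp\beta-o(1).$$
For $t\ge t_0$ we have $\alpha_t\le CH^{-2}$, so the right side is negative when $H\le z\le2H$. By (C.3), a crossing from $H$ to $2H$ after time $t_0$ would require $H\le\ell^2$. Hence $\tau<t_0$.

On $[\tau,T]$, (C.3) gives $z_t\le z_s+\ell^2+\int_s^t(mz-b)$. By Grönwall's lemma,
$$0<z_t\le e^{\int_s^tm}\Big(z_s+\ell^2-b\int_s^te^{-\int_s^{t'}m}\,dt'\Big).$$
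Since $\Lambda(T)/H\to0$, this proves (C.6).

For $\psi=\log z$, the integrand in (C.3) is at most $C\alpha_t-c/z$ on $\{z\ge H\}$. Since $z_T>z_\tau$, the last claim follows. ∎

Taking $s=\tau$ in (C.6), every survivor satisfies
$$q\int_\tau^t\mu\ \ge\ \log(t-t_0)-\log H-C\qquad(t_0<t\le T).\tag{C.7}$$
Survivors exist by (C.5). Apply (C.7) with $t=T$ at those times where $q\Lambda(T)\le\log T$. This shows that, for all large $T$,
$$q\Lambda(T)\ge\log T-C\log\log T.\tag{C.8}$$

### C.2 The Size of the Residual

Now assume $a_t=\alpha_t(\bar a+o(1))$. Apply Lemma 5 from a fixed large time, with $\gamma_t=\alpha_t$ and $\check a_t=0$. Together with the bound $e^{-CR^2}$ of Lemma 2, it gives for every $\varepsilon\in(0,\frac12]$
$$\Lambda(T)\le C_\varepsilon\Big(1+\int_0^Te^{-(1-\varepsilon)q\Lambda(t)}dt\Big)^k.\tag{C.9}$$
Inserting (C.8) into the integral gives $\Lambda(T)=T^{o(1)}$. So §C.1 applies at all large times, and (B.8) gives $G(T)\le T^{-1+o(1)}$.

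Since $\Lambda(T)\to\infty$, the integral in (C.9) diverges for every $\varepsilon$. With (C.8), this proves
$$\liminf_{T\to\infty}q\Lambda(T)/\log T=1.\tag{C.10}$$

### C.3 The Directions of the Survivors

**Lemma 8.** *For every neighborhood of $\Omega$ and all large $T$, each survivor has $\theta_T/|\theta_T|$ in that neighborhood.*

*Proof.* Fix a small $\delta$, and then a much smaller $\varepsilon$.

*A time at which $\Lambda$ is nearly minimal.* For large $T$, some $t_1\in[t_0^{1/\varepsilon},T]$ satisfies $q\Lambda(t_1)\le(1+\varepsilon)\log t_1$. Suppose not, and use (C.9) with a parameter $\varepsilon'$ such that $(1-\varepsilon')(1+\varepsilon)>1$. The integral over $[t_0^{1/\varepsilon},T]$ is then bounded. By (C.8), the rest is at most $Ct_0^{2\varepsilon'/\varepsilon}$. For small $\varepsilon'$ this gives $\Lambda(T)\le C\sqrt\ell$. That is impossible, because $\ell\le C\Lambda(T)$ and $\ell\to\infty$.

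*Each survivor enters a cone.* By (C.7), for large $T$,
$$\int_\tau^{t_1}\mu\ \ge\ \frac{1-\varepsilon}q\log t_1\ \ge\ (1-2\varepsilon)\Lambda(t_1).$$
Any fixed initial time interval contributes only $O(1)$, while $\Lambda(t_1)\to\infty$. So there is $t_2\in[\tau,t_1]$, later than any prescribed constant, at which $\mu_{t_2}\ge(1-3\varepsilon)\alpha_{t_2}>0$. Then $2\bar a\cdot\Phi^0(\theta_{t_2}/|\theta_{t_2}|)\ge1-4\varepsilon$. By compactness, at time $t_2$ we have $\xi>0$ and $\zeta\le\delta^2/4$ for some $\omega\in\Omega$.

*It stays in the cone.* For each $\omega\in\Omega$, include in the definition of $\mathcal G_T$ the function $\psi=\ell^2\zeta$, with $\zeta$ extended from $\mathcal C_\omega$ to a smooth Lipschitz function. Use (B.4) and $\xi^2\ge cz^2\ge cHz$. After time $t_2$, while $\delta^2/4\le\zeta\le\delta^2$, the integrand in (C.3) is at most $C\ell^4/(Hz)=C/z$. By Lemma 7, a crossing from $\delta^2/4$ to $\delta^2$ would require $\frac34\delta^2\ell^2\le C\ell$. This fails for large $T$. ∎

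**Proof of parts 1 and 2.** Let $\nu_T$ be the image of the measure $|\theta|^2\mathbf 1_{z>2H}\,\rho_T$ on the unit sphere, and let $|\nu_T|$ be its mass. By (A.1), (A.4) and (C.4), locally uniformly in $x$,
$$f(x,\rho_T)=\int u\,(w\cdot x)_+\,d\nu_T+o(1).\tag{C.11}$$
By (C.2) and (C.4), $W_2^2(\rho_T,\pi)=|\nu_T|+o(1)$. By Lemma 8 and (C.4), the $\nu_T$-mass outside any neighborhood of $\Omega$ tends to zero. Hence
$$\bar a\cdot f(\rho_T)=\big(\tfrac12+o(1)\big)|\nu_T|+o(1),\qquad\|f(\rho_T)\|\le\tfrac12|\nu_T|+o(1).\tag{C.12}$$

At times with $\alpha_T>0$, (B.6) and (C.12) give $|\nu_T|\le2V_*+o(1)$. On intervals where $\alpha=0$, the distance $W_2(\rho_t,\pi)$ is nonincreasing by (B.7). Since $\Lambda\to\infty$, there are arbitrarily late times with $\alpha>0$, so the bound holds at all large times.

Thus $f(\rho_T)$ is bounded. Its limit points have zero loss, and so have norm at least $V_*$. By (C.12), $|\nu_T|\to2V_*$, which is part 1. Every limit of $\nu_T$ has mass $2V_*$ and lives on the finite set $\Omega$, where $|u|\,|w|=1/2$. Part 2 now follows from (C.11). ∎

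We have also shown that $M_t$ is bounded and that $a_t\cdot f(\rho_t)=(V_*+o(1))\alpha_t$.

### C.4 The Constant

Put $\mathcal T_t=\int_{|\theta|>R_t}r\,d\rho_t$ and $\psi_t(\theta)=(|\theta|-R_t)_+^2$. This function is convex, so $\Delta\psi_t\ge0$. Since $\dot R_t\to0$,
$$\partial_t\psi_t-\nabla r\cdot\nabla\psi_t\ge-(2p+o(1))\,r\,\mathbf 1_{|\theta|>R_t}.$$
By (A.1), the function $\nabla\psi_t\cdot\nabla\Phi-4\Phi$ is bounded by $CR_t\langle\theta\rangle$. It is odd in $u$, so by (C.1) its $\rho_t$-integral tends to zero. Consequently
$$\frac d{dt}\int\psi_t\,d\rho_t\ge(4V_*-o(1))\alpha_t-(2p+o(1))\mathcal T_t .$$
Since $M_t$ is bounded and $\Lambda(T)\to\infty$,
$$\int_2^T\mathcal T_t\,dt\ge\Big(\frac{2V_*}p-o(1)\Big)\Lambda(T).\tag{C.13}$$
By (A.4), the same lower bound holds for $\int_0^TG$.

For the upper bound, (B.7) and (C.2) give
$$\int_0^T(G+\mathcal B)\le(2V_*+o(1))\Lambda(T).$$
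For $p=1$ this suffices. Let $p>1$. The integrand of $\mathcal B_t$ is nonnegative, and it is at least $(p-1-2\varepsilon)r(\theta)$ when $|\theta'|\le\varepsilon|\theta|$. On the set $\{|\theta'|>\varepsilon|\theta|>\varepsilon R_t\}$ we have $r(\theta)\le\varepsilon^{-p}r(\theta')$, whose integral there is $O(t^{-2})$. Hence
$$\mathcal B_t\ge(p-1-2\varepsilon)\mathcal T_t-C_\varepsilon t^{-2}.$$
Inserting (C.13) gives the matching upper bound on $\int_0^TG$. In both cases,
$$\int_0^TG(t)\,dt=\Big(\frac{2V_*}p+o(1)\Big)\Lambda(T).\tag{C.14}$$
Together with (C.10), this proves part 3. ∎

## D Proofs of Theorem 3

The maps $(u,w)\mapsto(\chi(O)u,Ow)$ preserve $\rho_0$ and the equation. By uniqueness they preserve $\rho_t$, so $y_if(x_i,\rho_t)$ does not depend on $i$. Since $\phi_0'\le0$, we get $a_t=\alpha_t\bar a$ for all $t$, with $\bar a=y/\|y\|_*$. Theorem 2 therefore applies.

Define
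$$S(t)=qp\beta\int_0^te^{-q\Lambda},\qquad Y=S(T)^{1/q},\qquad\Sigma_t=\sigma_0^2+2\lambda\int_0^te^{-2\Lambda}.$$
By (C.8), $\int_0^\infty e^{-3\Lambda/2}<\infty$, so $\Sigma=\Sigma_\infty$ is finite. The following lemma is the sharp form of (C.9).

**Lemma 9.** *$Y^2\sim4\Sigma\Lambda(T)$ as $T\to\infty$.*

*Proof of the upper bound.* Since $\mathcal L_t\langle\theta\rangle\le\alpha_t\langle\theta\rangle+C$, Itô's formula gives
$$e^{-\Lambda(t)}\langle\theta_t\rangle\le\Xi+C\int_0^te^{-\Lambda},\qquad\Xi=\langle\theta_0\rangle+\sup_tN_t .$$
Here $N$ is a martingale started at $0$, with quadratic variation at most $\Sigma-\sigma_0^2$. By Cauchy–Schwarz,
$$\frac{\Xi^2}{\Sigma}\le\frac{\langle\theta_0\rangle^2}{\sigma_0^2}+\frac{(\sup N)^2}{\Sigma-\sigma_0^2}.$$
Conditioning on $\theta_0$, we get $E\exp\big((1-\varepsilon)\Xi^2/(2\Sigma)\big)<\infty$ for every $\varepsilon>0$.

We may assume $Y^2\ge\Sigma\Lambda(T)$. By (C.8), both $\int_0^{t_0}e^{-\Lambda}$ and $S(t_0)$ are at most $(\log\ell)^C$, and $\ell^2e^{-q\Lambda(t_0)}\le1$. Apply (C.6) with $s=t_0$, $t=T$ and $\mu\le\alpha$. It shows that every survivor satisfies
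$$\Xi\ge(1-o(1))Y,\qquad\langle\theta_T\rangle\le Ce^{\Lambda(T)}\,\Xi .$$
Now (C.5) gives
$$c\le\exp\Big(2\Lambda(T)-(1-o(1))\frac{Y^2}{2\Sigma}\Big),$$
which is the upper bound.

*Proof of the lower bound.* Fix $\omega\in\Omega$, $\varepsilon>0$ and $t_*>0$. Put $b=(1+\varepsilon)Y+\varepsilon\sqrt{\Lambda(T)}$, which tends to infinity. Keeping the path $a_t$ fixed, define a law $P'$ by two changes:

- shift the initial mean by $b\sigma_0^2\,\omega/\Sigma_{t_*}$;
- add the drift $2\lambda be^{-\Lambda(t)}\omega/\Sigma_{t_*}$ on $[0,t_*]$.

Then $\mathrm{KL}(P'\|P)=b^2/(2\Sigma_{t_*})$.

Let $X_t=e^{-\Lambda(t)}\xi_t$. Under $P'$, stop the process when it leaves $\mathcal C_\omega$ or $X$ reaches $2b$. By (B.2), the drift of the nonnegative process $e^{-3\Lambda/2}|\theta^\perp|^2$ is at most $Ce^{-3\Lambda/2}(1+\alpha_tbe^\Lambda)$. The integral of this bound is $O(b)$. By the maximal inequality for supermartingales, with probability $1-o(1)$,
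$$|\theta_t^\perp|\le b^{3/4}e^{3\Lambda(t)/4}\quad\text{until stopping}.\tag{D.1}$$

Using (B.2) again,
$$dX_t=\frac b{\Sigma_{t_*}}\,d\Sigma_{t\wedge t_*}-\varrho_t\,dt+dD_t,\qquad0\le\varrho_t\le p\beta e^{-q\Lambda(t)}X_t^{p-1}.$$
The error $D$ is a martingale of bounded variance plus $\int\alpha e^{-\Lambda}\,O(1+|\theta^\perp|)\,dt$. With probability $1-o(1)$ it satisfies $\sup|D|\le m:=b^{7/8}$.

Thus $X\le b+o(b)$ throughout. On $[0,t_*]$ we have $\int\varrho=O(b^{p-1})=o(b)$, so $X_t=b\Sigma_t/\Sigma_{t_*}+o(b)$ there.

After $t_*$, the process $\hat X=X-D+m$ satisfies $\hat X\ge X$ and $\hat X'\ge-p\beta e^{-q\Lambda}\hat X^{p-1}$. Therefore
$$\hat X_t^q\ge(b-o(b))^q-S(T)\ge c_\varepsilon b^q\qquad(t_*\le t\le T).$$
So $X\ge cb$ until stopping. With (D.1), this shows that the process is not stopped before $T$. Hence $P'(|\theta_T|\ge e^{\Lambda(T)})\to1$. By (B.1),
$$M_T\ge\exp\Big(2\Lambda(T)-(1+o(1))\frac{b^2}{2\Sigma_{t_*}}\Big).$$
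Since $M_T$ is bounded, $b^2\ge(4-o(1))\Sigma_{t_*}\Lambda(T)$. Let $\varepsilon\to0$ and $t_*\to\infty$. ∎

**Proof of Theorem 3.** Suppose $q\Lambda(T)\ge(1+2\varepsilon)\log T$ along a sequence. Choose $t_1<T$ with $q\Lambda(t_1)=(1+\varepsilon)\log T$. Then $t_1\to\infty$ and $S(T)-S(t_1)\le CT^{-\varepsilon}$. Lemma 9 forces $\Lambda(T)\sim\Lambda(t_1)$, a contradiction.

With (C.8), this gives $q\Lambda(T)\sim\log T$. The limit for $\int_0^TG$ follows from (C.14).

Finally, $T^{1+\varepsilon}G(T)\ge\int_T^{T^{1+\varepsilon}}G\to\infty$ for every $\varepsilon>0$. Together with the upper bound of Theorem 2, this gives $G(T)=T^{-1+o(1)}$. ∎

## E Further Discussions

### E.1 Intuition behind Theorems 2 and 3

This section is heuristic and is not used in the proofs. For a large neuron in a direction of maximal correlation with the residual, $z=|\theta|^q$ approximately solves
$$\dot z=q(\alpha_tz-p\beta).$$
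The neuron survives until time $t$ exactly when its initial value of $z$ exceeds $S(t)=qp\beta\int_0^te^{-q\Lambda}$.

Suppose $\alpha_t\approx c/t$. If $c>1/q$, then $S$ is bounded, so a fixed fraction of neurons grows forever and the regularizer diverges. If $c<1/q$, then $S$ grows like a power of $t$, and the Gaussian tail leaves too few survivors to fit the data. This forces $c=1/q$, whatever $\beta$ and $\lambda$ are.

A direction with less than maximal correlation has a smaller effective $c$, so its neurons die out. Only the maximizers of $\bar a\cdot\Phi^0$ remain. This is the optimality condition for the variation norm, which explains why the exponent $p$ affects the rate but not the norm that is minimized.
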